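# An Isolated Large Input Eigenvalue Creates a Long Plateau in the Two-Unit Soft Committee Machine — Rigorous Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical studies of soft committee machines indicate that the plateau becomes shorter when the eigenvalues of the input covariance are more dispersed. We prove that strong dispersion can have the opposite effect. We consider a student with two error-function units, a random teacher, Gaussian inputs, and on-line learning with a small learning rate. The largest input eigenvalue $\Lambda$ is assumed to be isolated, to be much larger than the logarithm of the dimension $N$, and to carry a fraction $o(1/\log N)$ of the variance. The two units then saturate along the first principal component and cancel each other. The loss stays at that of the zero predictor for a time at least $(C_*-o(1))\sqrt\Lambda$, where $C_*$ is explicit. This length is exact if the learning rate times the second spectral moment is also small. For power-law spectra with exponent $0<a<1$, at least of order $N^{1+a/2}$ examples are therefore needed to beat the zero predictor by a fixed margin. For gradient flow, under a slightly stronger spectral condition, a plateau of length at least $c\sqrt\Lambda$ occurs with probability bounded below at every even width.

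## 1 Introduction

### 1.1 Plateau Phenomenon

The loss of a neural network can stay almost constant for a long period of training and then fall again. The standard model of this behavior is the soft committee machine (Biehl and Schwarze, 1995; Saad and Solla, 1995). Its hidden units first learn the average of the teacher's units and only later specialize. The asymmetry between them starts at size $N^{-1/2}$ and grows exponentially. This *symmetric plateau* is therefore expected to last a time of order $\log N$, or $N\log N$ examples (Biehl et al., 1996).

### 1.2 Does dispersion always help?

Yoshida and Okada (2019) asked which property of the data decides whether a plateau is seen. They derived order parameter equations for a general input covariance and solved them numerically for two hidden units. Spreading the eigenvalues shortened the plateau, and they proposed this as one reason why plateaus are rare in practice.

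Their computations use a few eigenvalues of order one. With an outlier or a power law, the largest eigenvalue is far above the mean. We show that their model then has a different plateau, which is higher than the symmetric one and can be polynomially long. Our contributions, under the spectral assumptions of Section 2.3, are the following:

- For two hidden units and stochastic gradient descent (SGD) with a small learning rate, the student's output collapses to zero almost immediately. It stays there until time $(C_*-o(1))\sqrt\Lambda$.
- We derive new macroscopic equations for this plateau, which determine $C_*$. Under an additional condition on the learning rate, the plateau ends at time $(C_*+o(1))\sqrt\Lambda$.
- For gradient flow and any even number of hidden units, under a quantitative form of the assumptions, a plateau of length at least $c\sqrt\Lambda$ occurs with probability bounded below.

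### 1.3 Related works

Order parameter equations were justified rigorously by Goldt et al. (2019) for isotropic inputs, and by Collins-Woodfin et al. (2023) for covariances of bounded operator norm. Our spectra lie outside these theorems. Worschech and Rosenow (2025) linearized the equations of Yoshida and Okada at the symmetric plateau, for power laws with exponent above one and repeated eigenvalues. They also found that dispersion shortens it. Braun et al. (2025) proved fast escape for phase retrieval with exponent above one.

The closest results on harmful spikes concern other models. Mousavi-Hosseini et al. (2023) showed that a spike aligned with the target can trap spherical gradient flow for one neuron, if the information exponent exceeds two. Braun et al. (2026) showed in phase retrieval that gradient descent amplifies an uninformative spike and becomes misaligned. Here the teacher has a linear component, and the trap is created by the interaction between student units.

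Plateaus near configurations with redundant units were studied by Fukumizu and Amari (2000) and Amari et al. (2006). Premature saturation of output units was studied by Vitela and Reifman (1997). We know of no earlier derivation of the plateau below or of its length.

Two methods are borrowed. The separation of SGD into drift and martingale parts follows Ben Arous et al. (2021). The monotone quantity in A.7 is modeled on the normalized margin of Lyu and Li (2020).

## 2 Formulation

### 2.1 Student-Teacher Model

Let $g(x)=\mathrm{erf}(x/\sqrt2)$ and $\xi\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$. The student and the teacher output
$$s=\sum_{i=1}^K g(x_i),\quad x_i=J_i\cdot\xi,\qquad t=\sum_{n=1}^M g(B_n\cdot\xi).$$
We draw $B_n\sim\mathcal N(0,I/N)$ and $J_i(0)\sim\mathcal N(0,\sigma^2I/N)$ independently. The numbers $K$, $M\ge1$ and $\sigma>0$ are fixed. Yoshida and Okada analyze $K=M=2$. Each SGD step uses a fresh input:
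$$\Delta J_i=-h\,(s-t)\,g'(x_i)\,\xi,\qquad h=\eta/N .$$
Time is $\alpha=h\times(\text{number of steps})$, so time $\alpha$ corresponds to $N\alpha/\eta$ examples.

Brackets denote the average over $\xi$. The generalization loss is $\varepsilon_g=\frac12\langle(s-t)^2\rangle$, and the loss of the zero predictor is $\varepsilon_0=\frac12\langle t^2\rangle$. We study
$$T(c)=\inf\{\alpha:\ \varepsilon_g\le\varepsilon_0-c\}.$$

### 2.2 Statistical Mechanical Formulation

By rotation invariance we take $\Sigma$ diagonal, with entries $\Lambda=\lambda_1\ge\dots\ge\lambda_N>0$. Put $\mu_j=\frac1N\sum_k\lambda_k^j$ and
$$\zeta=\Sigma^{-1/2}\xi,\qquad w_i=\Sigma^{1/2}J_i,\qquad b_n=\Sigma^{1/2}B_n .$$
The usual order parameters $Q,R,T$ are the inner products of the $w_i$ and $b_n$. We also use
$$r_i=\frac1{\sqrt{1+|w_i|^2}},\quad r^2=\sum_i r_i^2,\quad u_i=r_iw_i,\quad v_n=\frac{b_n}{\sqrt{1+|b_n|^2}},\quad V=\sum_nv_n .$$
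The arcsine formula (Saad and Solla, 1995) gives
$$\mathcal S:=\tfrac\pi4\langle s^2\rangle=\tfrac12\sum_{i,j}\arcsin(u_i\cdot u_j),\qquad \mathcal E:=\tfrac\pi2(\varepsilon_g-\varepsilon_0)=\mathcal S-\sum_{i,n}\arcsin(u_i\cdot v_n).\tag{1}$$
Write $\nabla_i=\nabla_{w_i}$. Gaussian integration by parts gives
$$\nabla_i\varepsilon_g=\sum_jA_{ij}w_j-\sum_nA'_{in}b_n,\tag{2}$$
$$A_{ij}=\langle g'(x_i)g'(x_j)\rangle+\delta_{ij}\langle(s-t)g''(x_i)\rangle,\qquad A'_{in}=\langle g'(x_i)g'(b_n\cdot\zeta)\rangle .$$
Both matrices are bounded Lipschitz functions of $(Q,R,T)$, because the integrands have bounded derivatives.

### 2.3 Assumptions on the input covariance

**(A1)** The empirical distribution of the eigenvalues converges weakly to a law $\rho$, and $\mu_1\to\mu:=\int\lambda\,d\rho\in(0,\infty)$.

**(A2)** $\Lambda=o(N/\log N)$, and for some fixed $\vartheta>1$,
$$\Delta_N:=\frac1N\sum_{k\ge2}\lambda_k\Big[(N/\Lambda)^{\vartheta\lambda_k/\Lambda}-1\Big]\to0 .$$

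Assumption (A2) says that the first eigenvalue is isolated. Its term $k=2$ forces $\lambda_2\le\Lambda/\vartheta$ for large $N$. Since $\Delta_N\ge c\log(N/\Lambda)/\Lambda$, it also forces $\Lambda/\log N\to\infty$. Examples are given in Sections 4.2 and 4.3.

## 3 Derivation of dynamics on the plateau

This section defines the macroscopic system and explains it informally. The proofs are in the Supplementary Material.

### 3.1 Instability of the initial state

Initially $Q\approx Q_0I$ with $Q_0=\sigma^2\mu$, and $R\approx0$. At this point
$$A=\frac{2}{\pi(1+Q_0)}\mathbf 1\mathbf 1^{\mathsf T}-\gamma I,\qquad \gamma=\frac{2}{\pi(1+Q_0)}\Big(1-\frac1{\sqrt{1+2Q_0}}\Big)>0.\tag{3}$$
Differences between units therefore grow at rate $\gamma\lambda_k$ in coordinate $k$. The reason is that a student uncorrelated with the teacher lowers its loss by cancelling its own output. Under (A2) the first coordinate achieves this before the others have moved.

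### 3.2 Order parameters of the saturated state

Let $K=2$, $p=(w_1+w_2)/\sqrt2$ and $d=(w_1-w_2)/\sqrt2$. When $d$ is large and points along the first coordinate, (1) becomes
$$\mathcal E\approx\frac{2F(p)}{|d|},\qquad F(p):=\sqrt{1+|p|^2}-1-p\cdot V .$$
The vector $p$ follows the gradient flow of the convex function $F$, but on the slow clock $d\tau=4\,d\alpha/(\pi|d|)$. Meanwhile $S=|d|^2/\Lambda$ obeys $dS/d\tau=2F$. Saturation deepens while $F>0$, and it is undone when the integral of $F$ returns to zero.

### 3.3 Macroscopic equations

Put $\nu=M/(1+\mu)$. Let $\chi(\tau,\lambda)$ and $\psi(\tau,\lambda)$ solve
$$\partial_\tau\chi=-\frac{\lambda\chi}{\bar\omega},\qquad \partial_\tau\psi=\lambda\Big(1-\frac{\psi}{\bar\omega}\Big),\qquad \bar\omega^2=1+\int\lambda(\sigma^2\chi^2+\nu\psi^2)\,d\rho,\tag{4}$$
with $\chi=1$ and $\psi=0$ at $\tau=0$. Define
$$f(\tau)=\bar\omega-1-\nu\int\lambda\psi\,d\rho,\qquad S_*(\tau)=2\int_0^\tau f .$$
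Proposition 3 shows that (4) has a unique solution and that $S_*$ has exactly one positive zero $\tau_*$. The constant in the plateau length is
$$C_*=\frac\pi4\int_0^{\tau_*}\sqrt{S_*(\tau)}\,d\tau\in(0,\infty).$$
It depends only on $\rho$, $\sigma$ and $M$.

## 4 Analysis of the plateau length

### 4.1 Case of two hidden units

**Theorem 1.** *Let $K=2$ and assume (A1) and (A2). Let $\eta=\eta_N\to0$, arbitrarily slowly. The following hold in probability as $N\to\infty$.*

*(i) For every $\delta\in(0,C_*)$,*
$$\sup_{\delta\le\alpha\le(C_*-\delta)\sqrt\Lambda}\langle s^2\rangle\to0,\qquad \inf_{0\le\alpha\le(C_*-\delta)\sqrt\Lambda}(\varepsilon_g-\varepsilon_0)\to0 .$$

*(ii) There is $c_0=c_0(\rho,\sigma,M)>0$ such that, if also $\eta\mu_2\to0$, then*
$$T(c)/\sqrt\Lambda\to C_*\qquad\text{for every }c\in(0,c_0].$$

Since no rate is imposed on $\eta_N$, the theorem also covers small fixed learning rates. Given a tolerance on the errors and on the probability, there is $\eta_0>0$ such that (i) holds within that tolerance for all $\eta\le\eta_0$ and all large $N$. Otherwise a sequence of counterexamples would contradict the theorem. The same is true of (ii) when $\mu_2$ is bounded.

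### 4.2 Case of one outlier

Assume (A1). If $\lambda_2$ is bounded and $\log N\ll\Lambda\ll N/\log N$, then $\Delta_N=O(\log N/\Lambda)$ and (A2) holds.

For example, take $\Sigma=\mathrm{diag}(\log^4N,1,\dots,1)$. Every moment $\mu_j$ tends to $1$, as for white inputs. Yet the student does not beat the zero predictor by a fixed margin before time $(C_*-o(1))\log^2N$. The limiting eigenvalue distribution therefore does not determine the learning curve, even when all moments converge.

### 4.3 Case of a power law

Let $\lambda_k=(1-a)\mu\,(N/k)^a$ with $0<a<1$. Then (A1) holds. For (A2), choose $1<\vartheta<2^a$. The terms of $\Delta_N$ with $k^a\ge\log N$ sum to at most $CN^{a-1}\log N\sum_{k\le N}k^{-2a}$. The remaining terms are polylogarithmically many, and each is at most $(N/\Lambda)^{\vartheta2^{-a}-1}$. Hence $\Delta_N=O(N^{-c})$.

Theorem 1 shows that SGD needs at least
$$(C_*-o(1))\sqrt{(1-a)\mu}\ \,N^{1+a/2}/\eta$$
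examples to beat the zero predictor by a fixed margin. This count is exact for small margins if $\eta\mu_2\to0$, which follows from $\eta\to0$ when $a<1/2$. The exponent increases with the dispersion of the spectrum.

### 4.4 Case of wider students

**Theorem 2.** *Let $K$ be even. Assume (A1), (A2) and $\Delta_N+\Lambda/N=o(\log^{-2}N)$. Consider the gradient flow $dJ_i/d\alpha=-\nabla_{J_i}\varepsilon_g$. There are constants $c,C>0$ such that for large $N$, with probability at least $c$,*
$$\varepsilon_g>\varepsilon_0\ \ \text{for }0\le\alpha\le c\sqrt\Lambda,\qquad \langle s^2\rangle\le C(\Lambda\alpha)^{-1/3}\ \ \text{for }1\le\alpha\le c\sqrt\Lambda .$$

The assumptions hold for all the power laws of Section 4.3.

## 5 Conclusion

In the two-unit model of Yoshida and Okada, an isolated large eigenvalue produces a plateau at the loss of the zero predictor. For small learning rates its length is $C_*\sqrt\Lambda$. The largest eigenvalue sets the scale, and the rest of the spectrum sets the constant. Dispersion alone therefore cannot explain the absence of plateaus.

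The results are asymptotic, and we have not tested at which sizes they become visible. We do not follow learning after this plateau. Large learning rates, exponents $a\ge1$, odd widths, and the limiting probability in Theorem 2 remain open.

## References

- S. Amari, H. Park, T. Ozeki (2006). Singularities affect dynamics of learning in neuromanifolds. *Neural Computation* 18.
- G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22.
- M. Biehl, P. Riegler, C. Wöhler (1996). Transient dynamics of on-line learning in two-layered neural networks. *J. Phys. A* 29.
- M. Biehl, H. Schwarze (1995). Learning by on-line gradient descent. *J. Phys. A* 28.
- G. Braun, H. Bao, W. Huang, M. Imaizumi (2026). Spectral gradient descent mitigates anisotropy-driven misalignment: a case study in phase retrieval. arXiv:2601.22652.
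- G. Braun, B. Loureiro, H. Q. Minh, M. Imaizumi (2025). Fast escape, slow convergence: learning dynamics of phase retrieval under power-law data. arXiv:2511.18661.
- E. Collins-Woodfin, C. Paquette, E. Paquette, I. Seroussi (2023). Hitting the high-dimensional notes. arXiv:2308.08977.
- K. Fukumizu, S. Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13.
- S. Goldt, M. Advani, A. Saxe, F. Krzakala, L. Zdeborová (2019). Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. *NeurIPS*.
- K. Lyu, J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. A. Erdogdu (2023). Gradient-based feature learning under structured data. arXiv:2309.03843.
- D. Saad, S. A. Solla (1995). On-line learning in soft committee machines. *Phys. Rev. E* 52.
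- J. E. Vitela, J. Reifman (1997). Premature saturation in backpropagation networks: mechanism and necessary conditions. *Neural Networks* 10.
- R. Worschech, B. Rosenow (2025). Analyzing neural scaling laws in two-layer networks with power-law data spectra. *ICLR*; arXiv:2410.09005.
- Y. Yoshida, M. Okada (2019). Data-dependence of plateau phenomenon in learning with neural network — statistical mechanical analysis. *NeurIPS*; arXiv:2001.03371.

---

# Supplementary Material

## A.1 Basic estimates

Constants $c,C$ do not depend on $N$, and inequalities are asserted with probability tending to one. The symbol $o(1)$ means convergence to zero in probability, uniformly over the times considered. $\mathbb E$ is the expectation over one step given the past. The projection $\Pi$ deletes the first coordinate, and $\Pi_L$ keeps the coordinates with $\lambda_k\le L$, where $L$ is a continuity point of $\rho$. For a vector $y$ we write $\|y\|=|\Sigma^{-1/2}y|$.

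**Moments.** Let $y$ be a unit vector and $j$ be fixed. Splitting $y$ along $w_i$ and its orthogonal complement gives
$$\big\langle(|g'(x_i)|+|g''(x_i)|)(1+|y\cdot\zeta|^j)\big\rangle\le Cr_i .$$
Since $xg'(x)=-g''(x)$ and $s-t$ is bounded, it follows for any vector $y$ and fixed $j\ge2$ that
$$|\nabla_i\mathcal E|+|w_i\cdot\nabla_i\mathcal E|\le Cr_i,\qquad \|\nabla^2\mathcal E\|_{\rm op}\le Cr,\tag{5}$$
$$\mathbb E(y\cdot\Delta J_i)^2\le Crh^2\Lambda|y|^2,\qquad \mathbb E|\Delta J|^j\le Cr(h\eta)^{j/2},\qquad \mathbb E|\Delta w|^j\le Cr(h\eta\mu_2)^{j/2}.\tag{6}$$

**Initial vectors.** Let $y,y'$ be among the $w_i(0)$ and $b_n$, and let $\varphi$ be a bounded function. Then $y\cdot\varphi(\Sigma)y'$ has variance $O(\Lambda/N)$, so it concentrates at its mean. By (A1), the tail $|(I-\Pi_L)y|$ is as small as we like for large $L$ and $N$. If $|J|\le C$, then
$$\beta:=\max_{i,n}|u_i\cdot v_n|\le Cr\sqrt L+\max_n|(I-\Pi_L)b_n| .\tag{7}$$
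Thus $\beta$ is small whenever $r$ is small.

**Martingales.** Let $\mathcal M$ be a martingale starting at zero, and let $W>0$ be predictable and nondecreasing. Doob's inequality for $\sum\Delta\mathcal M/W$, followed by summation by parts, shows that
$$\sum\mathbb E|\Delta\mathcal M|^2/W^2=o(1)\quad\Longrightarrow\quad\sup|\mathcal M|/W=o(1).\tag{8}$$

## A.2 Collapse of the output

Let $z=(w_{11},\dots,w_{K1})$ collect the first coordinates, and let $\alpha_Z$ be the first time that $|z|\ge Z$.

**Proposition 1.** *In the setting of Theorem 1, fix $Z\ge1$. Then $\alpha_Z=o(1)$. Up to time $\alpha_Z$ we have $\Pi w_i=\Pi w_i(0)+o(1)$, $J=J(0)+o(1)$ and $\mathcal E\ge-o(1)$. At time $\alpha_Z$ we have $|z|=Z+o(1)$ and $z_1+z_2=o(1)$.*

**Proof.** *The coordinates $k\ge2$.* Fix a small $\epsilon>0$ and put $a_-=\max(0,-\lambda_{\min}(A))$. Let $\mathcal H$ be the sum of $h(a_-+\epsilon)$ over past steps. Put $\iota=\sqrt{\Lambda/N}$ and $\bar{\mathcal H}=\vartheta\log(1/\iota)/\Lambda$.

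Let $X_k\in\mathbb R^K$ be the displacement of $(w_{ik})_i$ from its initial value, and put $m_k=\sum_iw_{ik}(0)^2+\sum_nb_{nk}^2+\lambda_k/N$. By (2),
$$\mathbb E\Delta X_k=-h\lambda_k\big(AX_k+O(\sqrt{m_k})\big),\qquad \mathbb E|\Delta X_k|^2\le Ch^2\lambda_k^2\le Ch\lambda_km_k .$$
Hence $\mathbb E\Delta|X_k|^2\le2h\lambda_k(a_-+\epsilon)(|X_k|^2+C_\epsilon m_k)$, and
$$\sum_{k\ge2}\Big[e^{2\lambda_k(\bar{\mathcal H}-\mathcal H)}\big(|X_k|^2+C_\epsilon m_k\big)-C_\epsilon m_k\Big]$$
is a supermartingale. Its initial mean is $O(\Delta_N)$. It dominates $\sum_{k\ge2}|X_k|^2$ while the predictable process $\mathcal H$ is at most $\bar{\mathcal H}$. The maximal inequality gives
$$\sup_{\mathcal H\le\bar{\mathcal H}}\ \sum_i|\Pi(w_i-w_i(0))|^2=O_P(\Delta_N).\tag{9}$$

*The first coordinate.* Let $A^\circ(z)$ be the value of $A$ at $Q=Q_0I+zz^{\mathsf T}$, $R=0$. Then $A^\circ(z)z=\nabla\mathcal L(z)$, where
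$$\mathcal L(z)=\frac1\pi\sum_{i,j}\arcsin\frac{z_iz_j+Q_0\delta_{ij}}{\sqrt{(1+Q_0+z_i^2)(1+Q_0+z_j^2)}} .$$
Use the fast time $\hat\alpha=\Lambda\alpha$, whose step $h\Lambda$ tends to zero. While $\mathcal H\le\bar{\mathcal H}$ and $|z|\le Z$, (9) gives $A=A^\circ(z)+o(1)$, and the rows of $A'$ differ by $O(|z|^2)+o(1)$. Thus
$$\Delta z=-h\Lambda\big[\nabla\mathcal L(z)+O_P(\iota)\mathbf 1+o(1)(|z|+\iota)\big]+\Delta\mathcal M,\qquad \mathbb E|\Delta\mathcal M|^2\le C\eta\iota^2h\Lambda .\tag{10}$$
By (8), $|\mathcal M|=o(\iota)(1+\hat\alpha)$.

The function $\mathcal L$ is even in each of $z_\pm=(z_1\pm z_2)/\sqrt2$. By (3), on a small ball $|z|\le\kappa$ we therefore have $\partial_-\mathcal L=-\gamma'z_-$ and $\partial_+\mathcal L=a'z_+$, with $|\gamma'-\gamma|\le\epsilon$ and $a'\ge c$. Put $\hat z=(z-\mathcal M)/\iota$ and $H=|\hat z|+1+\hat\alpha$. In this ball,
$$\Delta\hat z_-=h\Lambda[\gamma'\hat z_-+o(H)],\qquad \Delta\hat z_+=h\Lambda[-a'\hat z_++O_P(1)+o(H)].$$
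The initial value $\hat z_-(0)$ is $\mathcal N(0,\sigma^2)$. As long as $H\le C_1|\hat z_-|$, the quantity $|\hat z_-|$ increases at exponential rate at least $\gamma-2\epsilon$, and $|\hat z_+|\le O_P(1)+o(1)|\hat z_-|$. These two bounds give $H\le\frac12C_1|\hat z_-|$, with probability arbitrarily close to one if $C_1$ is large. So they persist.

It follows that $|z|$ reaches $\kappa$ by fast time $(\log(1/\iota)+O_P(1))/(\gamma-2\epsilon)$, with $z_+=o(1)$. By (10) and Grönwall's inequality, $z$ then follows the gradient flow of $\mathcal L$ on the invariant line $z_+=0$, up to $o(1)$, for any bounded fast time. On this line
$$\mathcal L=\frac K\pi\Big[\arcsin\Big(x+\frac{Q_0(1-x)}{1+Q_0}\Big)-\arcsin x\Big],\qquad x=\frac{z_1^2}{1+Q_0+z_1^2}.\tag{11}$$
This has a negative derivative on $0\le x<1$ and vanishes at $x=1$. So the flow passes $|z|=Z$ in bounded fast time.

Throughout, if $\epsilon$ and $\kappa$ are small,
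$$\Lambda\mathcal H\le\frac{\gamma+3\epsilon}{\gamma-2\epsilon}\log(1/\iota)+O_P(1)<\Lambda\bar{\mathcal H}.$$
Hence (9) applies up to $\alpha_Z$, and $\alpha_Z=O(\log N/\Lambda)=o(1)$. Up to this time $R=o(1)$, so $\mathcal E\ge-o(1)$. Finally, (5) and (6) give $\mathbb E\Delta|J-J(0)|^2\le Ch$, so $J-J(0)=o(1)$ by the maximal inequality. ∎

By a diagonal argument, Proposition 1 also holds for some $Z=Z_N\to\infty$ with $Z^2=o(\Lambda)$. We fix such a sequence in A.4–A.6.

## A.3 Gradient in the saturated state

Let $K=2$ and $c_i=r_i/r$. Define $\phi\in(-\pi/4,\pi/4)$ by $\cos\phi=(c_1+c_2)/\sqrt2$ and $\sin\phi=(c_1-c_2)/\sqrt2$. Put
$$P=\frac{u_1+u_2}{r}=p\cos\phi+d\sin\phi,\quad \omega=\sqrt{1+|P|^2},\quad\theta=r\omega,\quad G=\nabla F(P)=\frac P\omega-V .$$
Then $\cos2\phi=2c_1c_2$ and $1+u_1\cdot u_2=\theta^2/2$. By (1),
$$\mathcal S=2\arcsin(\theta/2)+O(r),\qquad\mathcal E=\mathcal S+O(\beta).\tag{12}$$
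Let $\Gamma_i$, $\Gamma_p$, $\Gamma_d$ be the gradients of $\mathcal E$ in $w_i$, $p$, $d$, each divided by $r$. Put $m=u_{11}^2$ and $\epsilon_*=\theta+\beta+\max_n|v_{n1}|$.

**Proposition 2.** *If $\theta\le1$, then*
$$\Gamma_p=G\cos\phi+O(\epsilon_*),\qquad\Gamma_d=G\sin\phi+O(\epsilon_*),\tag{13}$$
$$p\cdot\Gamma_p+d\cdot\Gamma_d=\cos\phi-1/\omega+O(\epsilon_*),\tag{14}$$
$$p\cdot\Gamma_p=\frac{\omega-\cos\phi-P\cdot V+O(\epsilon_*\omega)}{\cos2\phi}+\cos\phi-\frac{\cos^2\phi}{\omega},\tag{15}$$
$$\sum_iw_{i1}\Gamma_{i1}=P_1^2/\omega-m(\omega-\cos\phi-P\cdot V)+O(\epsilon_*\omega).\tag{16}$$

**Proof.** The Jacobian of $w_i\mapsto u_i$ is $r_i(I-u_iu_i^{\mathsf T})$. With $\theta'=\theta\sqrt{1-\theta^2/4}$, differentiating (1) gives $\Gamma_i=c_iH_i$, where
$$H_i=\frac{rP}{\theta'}+\Big(\frac{r_i}{\sqrt{2-r_i^2}}-\frac{\theta^2}{2\theta'}\Big)u_i-Y(u_i),\qquad Y(u)=\sum_n\frac{v_n-(u\cdot v_n)u}{\sqrt{1-(u\cdot v_n)^2}} .$$
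The norms $|v_n|$ stay away from $1$. Hence $H_i=G+O(\epsilon_*)$, which is (13). Next,
$$k_i:=w_i\cdot\Gamma_i=\frac{r_i^2}{r}\Big[\frac{1-r_i^2}{r_i\sqrt{2-r_i^2}}-\frac{1-\theta^2/2}{\theta'}+O(1)\Big]=\frac{c_i}{\sqrt2}-\frac{c_i^2}\omega+O(\theta).$$
Summing over $i$ gives (14).

For $j\ne i$ we have $w_j=(P-c_iw_i)/c_j$. Therefore
$$p\cdot\Gamma_p=\frac12\sum_{i,j}w_j\cdot\Gamma_i=\frac{k_1+k_2}2+\frac{P\cdot G-c_1^2k_1-c_2^2k_2+O(\epsilon_*\omega)}{\cos2\phi}.$$
Now (15) follows from the identities
$$P\cdot G=\omega-\tfrac1\omega-P\cdot V,\quad c_1^3+c_2^3=\sqrt2\cos\phi\,(1-\tfrac12\cos2\phi),\quad c_1^4+c_2^4=1-\tfrac12\cos^22\phi .$$

The left side of (16) is $r^{-1}\sum_iu_{i1}H_{i1}$. Since $u_{21}^2=m+O(\theta)$, the first two terms of $H_i$ contribute $P_1^2/\omega+m(\cos\phi-\omega)+O(\theta\omega)$. Let $\Psi(u)$ be the product of the first coordinates of $u$ and $Y(u)$. It is odd, and $\nabla\Psi=-mV+O(\epsilon_*)$ on the segment from $-u_2$ to $u_1$. So the last term contributes
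$$-r^{-1}\big(\Psi(u_1)-\Psi(-u_2)\big)=mP\cdot V+O(\epsilon_*\omega).\qquad∎$$

## A.4 The reference flow

Put $\tilde d=\Pi d(\alpha_Z)$, and let $\tilde p(\tau)$ solve
$$\tilde p'=-\Sigma\tilde G,\qquad \tilde G=\tilde p/\tilde\omega-\Pi V,\qquad\tilde\omega=\sqrt{1+|\tilde p|^2},\qquad\tilde p(0)=\Pi p(\alpha_Z).$$
This is the gradient flow of $F$ on the range of $\Pi$, in the norm $\|\cdot\|$. Its speed is $\ell=|\Sigma^{1/2}\tilde G|$.

**Proposition 3.** *System (4) has a unique solution that is bounded on bounded intervals of $\tau$. The function $f$ is continuous and nonincreasing, positive at $0$, and eventually negative. On bounded intervals,*
$$|\tilde p|+\|\tilde p\|+\int\ell^2d\tau\le C,\qquad \tilde\omega=\bar\omega+o(1),\qquad F(\tilde p)=f+o(1),\qquad |\tilde d\cdot\tilde p|+|\tilde d\cdot V|=o(1).$$

In particular $S_*$ is concave, $\tau_*$ is well defined, and $f(\tau_*)<0$.

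**Proof.** We have
$$\tilde p=\tilde\chi(\tau,\Sigma)\,\tilde p(0)+\tilde\psi(\tau,\Sigma)\,\Pi V,\tag{17}$$
where $\tilde\chi,\tilde\psi$ solve the first two equations of (4) with $\tilde\omega$ in place of $\bar\omega$. Thus $0<\tilde\chi\le1$ and $0\le\tilde\psi\le\min(\lambda\tau,\max\tilde\omega)$. Choose $L$ with $|(I-\Pi_L)V|\le\frac12$. Then
$$\max\tilde\omega\le1+|\tilde p(0)|+L\tau|V|+\tfrac12\max\tilde\omega,$$
so $\tilde\omega$ is bounded. The identity $\int_0^\tau\ell^2=F(\tilde p(0))-F(\tilde p(\tau))$ then bounds $\int\ell^2$ and $\|\tilde p\|$.

The pair $(\tilde\chi,\tilde\psi)$ lies in a deterministic family that is uniformly bounded, and uniformly Lipschitz on compact sets of $(\tau,\lambda)$. A finite net and the tail bound of A.1 make the concentration of quadratic forms uniform over this family. By Proposition 1, $\tilde p(0)$ and $\tilde d$ differ by $o(1)$ from the values of $p$ and $d$ at $\alpha=0$. These values are independent of each other and of the teacher.

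This gives the last assertion. It also gives the third equation of (4) and the formula for $f$, with $(\tilde\chi,\tilde\psi)$ in place of $(\chi,\psi)$, up to $o(1)$. By the Arzelà–Ascoli theorem, limit points exist and solve (4).

For two solutions of (4), the quantity $\int[\sigma^2(\chi_1-\chi_2)^2+\nu(\psi_1-\psi_2)^2]\,d\rho$ is nonincreasing, because $y\mapsto y/\sqrt{1+|y|^2}$ is monotone on any Hilbert space. This gives uniqueness, and hence convergence.

The function $f$ is a locally uniform limit of continuous nonincreasing functions, and $f(0)=\sqrt{1+Q_0}-1>0$. Convexity of $F$ gives
$$F(\tilde p(\tau))\le F(\Pi V)+\frac{\|\tilde p(0)-\Pi V\|^2}{2\tau},\qquad F(\Pi V)\le-\tfrac12|\Pi V|^2 .$$
So $f(\tau)\le-\nu\mu/2+C/\tau$. ∎

## A.5 Proof of Theorem 1(i)

Start a clock $\tau$ at time $\alpha_Z$, and advance it by $\Delta\tau=2rh/\pi$ at each step. Then $\mathbb E\Delta J_i=-\Delta\tau\,\Sigma^{1/2}\Gamma_i$. We regard $J$ as a piecewise constant function of $\tau$. Define
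$$S=|z|^2/\Lambda,\qquad U_1=\|p-\tilde p\|^2,\qquad U_2=\|\Pi p-\tilde p\|^2+\|\Pi d-\tilde d\|^2 .$$
Note that $U_2+S=U_1+\|d-\tilde d\|^2$. Let $S_0\sim Z^2/\Lambda$ be the initial value of $S$, and put $\hat S=S_0+S_*(\tau)$.

**Proposition 4.** *Fix $\tau_1<\tau_*$. Uniformly on $[0,\tau_1]$,*
$$U_1+U_2+|S-\hat S|=o(\hat S),\qquad\theta=o(1),\qquad r=(2+o(1))/\sqrt{\Lambda\hat S}.$$

**Proof.** On $[0,\tau_1]$, $\hat S$ is comparable to $W=S_0+\tau$. Let $U=L_1U_1+U_2$, where $L_1\ge1$ is a large constant. Initially $U=o(S_0)$. Stop when $U+|S-\hat S|>\kappa\hat S$, where $\kappa$ is a small constant.

*Step 1: geometry before stopping.* We have $|z|^2=\Lambda S\to\infty$, and
$$|p|\le C+\sqrt{\Lambda U_1},\qquad|\Pi w_i|\le C+\sqrt{\lambda_2/2}\,\big(\sqrt{U_1}+\sqrt{U_2}\big).$$
Also $|r_1-r_2|\le Cr^2|p|$, so $|\phi|+\theta\le Cr(1+|p|)$. Hence
$$r_i^2=\frac{2+O(\sqrt{U/\hat S})+o(1)}{\Lambda S},\qquad\phi^2+\theta^2\le CU_1/\hat S+o(1).\tag{18}$$
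Now use $1-m=r_1^2(1+|\Pi w_1|^2)$, the gap $\lambda_2\le\Lambda/\vartheta$, and $(\sqrt{U_1}+\sqrt{U_2})^2\le(1+1/L_1)U$. Fix $\vartheta_1\in(1,\vartheta)$. For large $L_1$ and small $\kappa$,
$$1-m\le\vartheta_1^{-1}U/\hat S+o(1).\tag{19}$$

Put $x=|P-\tilde p|$ and $\Theta=\min(x,x^2)$. Then
$$x\le\Theta+\sqrt\Theta,\quad\omega\le C(1+\Theta),\quad|G-\tilde G|\le C\sqrt\Theta+o(1),\quad P_1^2/\omega\le\Theta .$$
By (7), $\epsilon_*=\theta+o(1)$. Treating $x\le1$ and $x>1$ separately gives $\epsilon_*\omega\le C\sqrt\kappa\,\Theta+o(1)$. Finally, $\nabla^2F\succeq\omega^{-3}I$ and $\tilde p$ is bounded, so
$$(P-\tilde p)\cdot(G-\tilde G)\ge c\Theta-o(1).$$

*Step 2: drifts.* Let $\mathcal D$ denote the derivative obtained by letting $J_i$ move with velocity $-\Sigma^{1/2}\Gamma_i$ while $\tilde p$ follows its own flow. Insert (13), (15) and $p=(P-d\sin\phi)/\cos\phi$, and expand in $\phi$:
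$$\begin{aligned}-\tfrac12\mathcal DU_1&=(p-\tilde p)\cdot(\Gamma_p-\tilde G)\\&=(P-\tilde p)\cdot(G-\tilde G)+\phi^2\Big[2F(P)+\frac1\omega+\frac{\tilde p\cdot G-P\cdot\tilde G}2\Big]\\&\qquad+d\cdot\tilde G\tan\phi+O(\phi^4\omega+\epsilon_*\omega).\end{aligned}$$
The bracket is $2f+1/\tilde\omega+O(x)+o(1)$. We have $\phi^2x+\phi^4\omega\le C\sqrt\kappa(\Theta+\phi^2)$. The first coordinate of $\tilde G$ vanishes, so $|d\cdot\tilde G|\le\ell\sqrt{U_2}+o(1)$. Where $f<0$, the function $\hat S$ is bounded below, so $-f\phi^2\le CU_1+o(1)$ by (18). Young's inequality now gives
$$\mathcal DU_1\le-c(\Theta+\phi^2)+C(1+\ell^2)(U_1+U_2)+o(1).\tag{20}$$
In the same way, (13)–(16) give
$$\mathcal D\|d-\tilde d\|^2=2F(P)+O(\Theta+\phi^2)+o(1),\qquad\mathcal DS=2mF(P)+O(\Theta+\phi^2)+o(1).\tag{21}$$
The constants in (20) and (21) do not depend on $L_1$.

By (21),
$$\mathcal DU=(L_1+1)\mathcal DU_1+2(1-m)F(P)+O(\Theta+\phi^2)+o(1).$$
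Here $F(P)=f+O(\Theta+\sqrt\Theta)+o(1)$, and $(1-m)\sqrt\Theta\le(1-m)^2+\Theta$. Taking $L_1$ large and using (19) and (20), we obtain
$$\mathcal DU+\Theta+\phi^2\le k(\tau)U+o(1),\qquad k=\frac{2\max(f,0)/\vartheta_1+C\kappa}{\hat S}+C(1+\ell^2).\tag{22}$$

*Step 3: noise.* By (6), the terms quadratic in $\Delta J$ add $O(\eta)\Delta\tau$ to the mean increments of $U$ and $S$. Their martingale increments have variance at most $Ch\Lambda W\Delta\tau$. Since
$$h\Lambda\sum\Delta\tau/W\le Ch\Lambda\log\Lambda\to0,$$
both martingales are $o(W)$ by (8). In one step $\tilde p$ moves by $O(\Lambda\Delta\tau)=o(1)$, which changes the drifts by $o(1)$. An incomplete last step contributes $O(h)=o(S_0)$. So (21) and (22) may be integrated with total error $o(W)$, up to and including the stopping time.

*Step 4: integration.* Recall that $\hat S'=2f$. Take $\kappa$ small. On the interval where $f\ge f(0)/2$, the first term of $k$ is at most $\vartheta_2^{-1}\hat S'/\hat S$ for some $\vartheta_2>1$. On the rest of $[0,\tau_1]$ it is bounded. Therefore
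$$\exp\int_{\tau'}^\tau k\le C\big(W(\tau)/W(\tau')\big)^{1/\vartheta_2}.$$
Since $1/\vartheta_2<1$, Grönwall's inequality gives $U=o(W)$. Then (22) gives $\int_0^\tau(\Theta+\phi^2)=o(W)$. By (21),
$$|\mathcal DS-2f|\le C\big(\Theta+\sqrt\Theta+\phi^2+1-m\big)+o(1).$$
With (19) and the Cauchy–Schwarz inequality, this gives $S-\hat S=o(W)$. So stopping does not occur before $\tau_1$, and (18) gives the remaining claims. ∎

Since $\Delta\alpha=\pi\Delta\tau/(2r)$, the clock reaches $\tau_1$ at time
$$\Big(\frac\pi4\int_0^{\tau_1}\sqrt{S_*}\,d\tau+o(1)\Big)\sqrt\Lambda .$$
Between $\alpha_Z$ and this time, $\mathcal S$ and $\mathcal E$ are $o(1)$ by (7) and (12). Before $\alpha_Z=o(1)$ we have $\mathcal E\ge-o(1)$. Letting $\tau_1\uparrow\tau_*$ proves Theorem 1(i). ∎

## A.6 Proof of Theorem 1(ii)

The lower bound on $T(c)$ follows from (i). For the upper bound, let $\tau_1=\tau_1(N)\uparrow\tau_*$ sufficiently slowly. Put $p^*=\tilde p(\tau_1)$ and
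$$X^2=\|p-p^*\|^2+\|d-\tilde d\|^2 .$$
The clock reaches $\tau_1$ at time $(C_*+o(1))\sqrt\Lambda$. At that time $X=o(1)$ and $\mathcal E=o(1)$.

Consider the window $\tau_1\le\tau\le\tau_1+\delta$, for small fixed $\delta$. By (5) and (6), $\mathbb E\Delta X^2\le C\Delta\tau$. While $X\le1$, the variance of the increment is at most $Ch\Lambda\Delta\tau$. So $X^2\le C\delta$ throughout the window. It follows that $1/r\le C+C\sqrt{\Lambda\delta}$, and the window lasts a time at most $C\delta^{3/2}\sqrt\Lambda+C$.

*Step 1: the gradient is not small.* Fix $L$ with $\rho((0,L])>0$. By (17) and $\chi>0$, the vectors $\Pi_LV$, $\Pi_Lp^*$, $\Pi_L\tilde d$ have a nonsingular limiting Gram matrix. The vectors $\Pi_Lp$, $\Pi_Ld$ are within $\sqrt LX$ of the last two.

Let $y$ be the component of $\Pi_LV$ orthogonal to $\Pi_Lp$ and $\Pi_Ld$. For small $\delta$ we have $\|y\|\le C$ and $y\cdot V=|y|^2\ge c$. By (17), the numbers $y\cdot b_n$ differ from one another by $O(\sqrt\delta)+o(1)$, so each is at least $c$. Moreover $y\perp w_1,w_2$ and $A'_{in}\ge cr_i$. Pairing (2) with $y$ gives
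$$|\nabla_J\mathcal E|\ge cr.\tag{23}$$

*Step 2: the loss decreases.* A displacement $\Delta w$ multiplies $r$ by at most $1+|\Delta w|$. By (5),
$$\Delta\mathcal E=\nabla_J\mathcal E\cdot\Delta J+O\big(r(1+|\Delta w|)|\Delta w|^2\big).$$
By (6), (23) and $\eta\mu_2\to0$,
$$\mathbb E\Delta\mathcal E\le-\tfrac2\pi h|\nabla_J\mathcal E|^2+Cr^2h\eta\mu_2\le-\tfrac12h|\nabla_J\mathcal E|^2,$$
and the variance is at most $Ch^2\Lambda|\nabla_J\mathcal E|^2$. Let $\mathcal I$ be the running sum of $h|\nabla_J\mathcal E|^2$ in the window. Apply (8) with weight $1+\mathcal I$. Since $\mathcal E$ is bounded, we get
$$\mathcal E\le-\mathcal I/2+o(1).\tag{24}$$
By (7), (12) and (24), $\epsilon_*$ is as small as we like on steps with $r\le r_0$, if the constant $r_0$ is small.

*Step 3: a Lyapunov function.* Let $a_*$, $b_*$, $q$ be the limits of $1+|p^*|^2$, $1+p^*\cdot V$, $1+|\tilde d|^2$. The inequality $f(\tau_*)<0$ says that $b_*>\sqrt{a_*}$. Put
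$$P^*=p^*\cos\phi+\tilde d\sin\phi,\qquad\Omega=\omega/\cos\phi,\qquad\Omega_0=\sqrt{a_*+q\tan^2\phi}.$$
Then $1+|P^*|^2=\Omega_0^2\cos^2\phi+o(1)$.

Consider a step with $r\le r_0$. By (13), (14) and the inequality $1+P\cdot P^*\le\omega\sqrt{1+|P^*|^2}$,
$$-\tfrac12\mathcal DX^2=\cos\phi-\frac{1+P\cdot P^*}\omega+P^*\cdot V+O(\epsilon_*)\ge(b_*-\Omega_0)\cos\phi-C\epsilon_*-o(1).\tag{25}$$
We construct a quadratic function $\mathcal V\ge0$ and a constant $c_\delta>0$ with two properties: $\mathcal V\le c_\delta\delta/4$ at the start of the window, and $\mathcal D\mathcal V\le-c_\delta$ whenever $r\le r_0$. Here $r_0$ may depend on $\delta$.

*Case $b_*^2\ge a_*+q$.* Take $\mathcal V=\|p-p^*\|^2+\|d-(1-\delta^2)\tilde d\|^2$. It starts below $C\delta^4$. Inequality (25) applies to it with $q$ reduced by at least $c\delta^2$. Since $\tan^2\phi<1$, we get $\mathcal D\mathcal V\le-c\delta^2$ for small $r_0$. Both properties hold for small $\delta$.

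*Case $b_*^2<a_*+q$.* Let $y$ be one of $V,p^*,\tilde d$. By (17) and A.1 its tail is small. Splitting at a level $L$ of order $\delta^{-1/2}$ gives
$$|(P-P^*)\cdot y|\le C\sqrt LX+C\omega|(I-\Pi_L)y|\le\epsilon_1\omega,$$
where $\epsilon_1\to0$ as $\delta\to0$. In particular $\Omega\ge\Omega_0-C\epsilon_1$. By (13) and (15),
$$(p-p^*)\cdot\Gamma_p\ge\cos\phi\Big[\frac{\Omega-b_*}{\cos2\phi}+b_*-\frac{a_*}\Omega\Big]-\frac{C(\epsilon_*+\epsilon_1)\Omega}{\cos2\phi}.$$
The right side increases with $\Omega$ when $\epsilon_*+\epsilon_1$ is small. We may therefore replace $\Omega$ by $\Omega_0$, after enlarging $C$.

Let $\phi_0\in(0,\pi/4)$ be the angle at which $\Omega_0=b_*$. Put $L_2=1/(\sec2\phi_0-1)$ and $\mathcal V=X^2+L_2\|p-p^*\|^2$. Together with (25),
$$-\tfrac12\mathcal D\mathcal V\ge\cos\phi\Big[(b_*-\Omega_0)\big(1-L_2(\sec2\phi-1)\big)+\frac{L_2q\tan^2\phi}{\Omega_0}\Big]-C(\epsilon_*+\epsilon_1)\sec2\phi .$$
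The two factors in the first product change sign together at $|\phi|=\phi_0$. The product is therefore nonnegative. It is positive at $\phi=0$ and grows like $\sec2\phi$ as $|\phi|\to\pi/4$. The second term is positive for $\phi\ne0$. So the bracket is at least $c\sec2\phi$, and $\mathcal D\mathcal V\le-c$ for small $\delta$ and $r_0$. Since $\mathcal V$ starts at $o(1)$, both properties hold.

*Step 4: conclusion.* By (23), the steps with $r>r_0$ occupy clock time at most $C\mathcal I/r_0^2$. Their drift raises $\mathcal V$ by at most $C\sum h|\nabla_J\mathcal E|\le C\mathcal I/r_0$. The noise contributes $o(1)$ to $\mathcal V$, as it did to $X^2$. At the end of the window,
$$0\le\mathcal V\le c_\delta\delta/4-c_\delta(\delta-C\mathcal I/r_0^2)+C\mathcal I/r_0+o(1).$$
Hence $\mathcal I\ge\epsilon(\delta)$, where $\epsilon(\delta)>0$ depends only on $\delta,\rho,\sigma,M$.

Fix one sufficiently small value $\delta_0$. By (24), at the end of the window of length $\delta_0$ we have $\varepsilon_g\le\varepsilon_0-c_0$, with $c_0=\epsilon(\delta_0)/4$.

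Now let $\delta<\delta_0$. After the shorter window, (24) gives $\mathcal E\le-\epsilon(\delta)/3$. Since $\mathcal E\ge-C\beta$, (7) bounds $r$ below by a positive constant. The rest of the longer window thus takes bounded time. Therefore
$$T(c_0)\le\big(C_*+C\delta^{3/2}+o(1)\big)\sqrt\Lambda .$$
Let $\delta\to0$. ∎

## A.7 Proof of Theorem 2

*Step 1: collapse.* Let $\mathbf n=(1,\dots,1,-1,\dots,-1)/\sqrt K$, with $K/2$ entries of each sign, and write $z=z_\parallel\mathbf n+z_\perp$. For fixed $\epsilon'>0$, the event
$$\iota\le z_\parallel(0)\le2\iota,\qquad|z_\perp(0)|+\sum_n|b_{n1}|\le\epsilon'\iota$$
has a positive probability that does not depend on $N$. We work on this event.

The proof of (9) applies to gradient flow and to any $K$. Use $Q_0=\sigma^2\mu_1$ in the definitions of $A^\circ$, $\mathcal L$ and $\gamma$. Then
$$A=A^\circ(z)+O_P(\sqrt{\Delta_N}+\iota)=A^\circ(z)+o(1/\log N).$$
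By symmetry, $\nabla\mathcal L$ is parallel to $\mathbf n$ on the line $\mathbb R\mathbf n$. Also $\nabla^2\mathcal L(z)=A^\circ(0)+O(|z|^2)$. While $|z_\perp|\le z_\parallel\le\kappa$, we therefore have in fast time
$$z_\parallel'\ge(\gamma-Cz_\parallel^2)z_\parallel-H,\qquad|z_\perp|'\le(\gamma+Cz_\parallel^2)|z_\perp|+H,\qquad H=C\epsilon'\iota+o(1/\log N)\,z_\parallel .$$
For small $\kappa$ and $\epsilon'$ this gives $z_\parallel'\ge\gamma z_\parallel/2$. Hence $\int z_\parallel^2\le C$ and $\int H/z_\parallel\le C\epsilon'$. So $z_\parallel$ reaches $\kappa$ by fast time $\gamma^{-1}\log(1/\iota)+C$, with $|z_\perp|\le C\epsilon'\kappa$. As in A.2, $\mathcal H$ stays below $\bar{\mathcal H}$.

Formula (11) holds on $\mathbb R\mathbf n$. By continuous dependence on the initial point, for each $\epsilon_0>0$ we can choose $\epsilon'$ so that, at some time $\alpha_0=o(1)$,
$$\mathcal S\le\epsilon_0,\qquad|z|\le C(\epsilon_0),\qquad\Pi w_i=\Pi w_i(0)+o(1).$$
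Put $J^\circ=\Pi J(\alpha_0)$ and $w_i^\circ=\Sigma^{1/2}J_i^\circ$. Call a state *admissible* if $|\Pi_L(w_i-w_i(0))|\le\epsilon_1$ for all $i$. The constant $L$ will be large and $\epsilon_1$ small.

**Proposition 5.** *There are $s_0,\kappa_0>0$, independent of $\epsilon_0$, such that every admissible state with $\mathcal S\le s_0$ satisfies*
$$r\le C\mathcal S,\qquad\mathcal S/2\le\mathcal E\le2\mathcal S,\qquad|J-J^\circ|\,|\nabla_J\mathcal E|\ge\mathcal E-\mathcal E^{1+\kappa_0}\ge\mathcal E/2 .$$

**Proof.** *All units are saturated.* Admissibility gives $Q\succeq q_0I$ with $q_0=\sigma^2\mu/2$. So each $x_i$ contains an independent Gaussian summand of variance $q_0$. Taking the variance of $s$ over these summands alone,
$$\langle s^2\rangle\ge\frac2\pi\sum_i\big[\arcsin(1-r_i^2)-\arcsin(1-(1+q_0)r_i^2)\big]\ge c\sum_ir_i .$$

*The units form opposite pairs.* Let $\hat w_i=w_i/|w_i|$. Given $\varphi_0>0$ and $D\ge3$, there is $\varphi\in\{\varphi_0D^j:0\le j\le K^2\}$ such that no angle between two lines $\mathbb Rw_i$ lies in $(\varphi,D\varphi]$. The lines then split into clusters of diameter at most $\varphi$, separated by more than $D\varphi$.

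First take $\varphi_0=\mathcal S$ and $D$ a large constant. Replace each $g(x_i)$ by $\pm\mathrm{sign}(e_I\cdot\zeta)$, where $e_I$ is a representative direction of its cluster $I$. Each replacement has mean square error $O(r_i+\varphi)$. We obtain a function $\sum_In_I\,\mathrm{sign}(e_I\cdot\zeta)$, with integer $n_I$, whose mean square is at most $C\varphi$.

Suppose $n_I\ne0$. On a set of probability at least $cD\varphi$, reflection in $e_I^\perp$ changes the sign of this term and of no other. The mean square is then at least $cD\varphi$, which is impossible for large $D$. So all $n_I$ vanish. The units can therefore be paired so that $|\hat w_i+\hat w_{i'}|$ and $|u_i+u_{i'}|$ are $O(\mathcal S)$.

Each pair contributes to the teacher term of (1) at most
$$C\sum_n|(u_i+u_{i'})\cdot v_n|\le C\mathcal S\Big(\max_n|(I-\Pi_L)v_n|+\epsilon_1+o(1)\Big).$$
The constant does not depend on $L$. Choosing $L$ large and $\epsilon_1$ small gives $\mathcal S/2\le\mathcal E\le2\mathcal S$.

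*Scaling the clusters lowers the loss.* Now form clusters with $\varphi_0=\mathcal S^{1/2}$ and $D=\mathcal S^{-2\kappa_0}$, where $\kappa_0=1/(8K^2)$. Then $\varphi\le\mathcal S^{1/4}$, and each pair lies within one cluster.

For a cluster $I$, let $s_I$ be its total output and $W_I$ the matrix with columns $w_i$, $i\in I$. Let $e$ and $y$ be its top left and right singular vectors. The top singular value is at least $c/\mathcal S$, and $e$ is within $C\varphi$ of every line of the cluster. Consider the variation
$$\delta J_I=(J_I-J_I^\circ)\,yy^{\mathsf T}.$$
Over all clusters its norm is at most $|J-J^\circ|$. Since the $w_i^\circ$ are bounded, $\delta W_I=e'e^{\mathsf T}W_I$ with $e'=e+O(\mathcal S)$. Thus $\delta s_I=(e'\cdot\zeta)\,\partial_es_I$. Gaussian integration by parts gives
$$\langle(s_I-t)\delta s_I\rangle=-(e\cdot e')\big\langle\tfrac12s_I^2-s_It\big\rangle+O\big(\langle|s_I|\,|e'\cdot\zeta|\,(1+|e\cdot\zeta|)\rangle\big).\tag{26}$$

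All vectors involved lie in a space of dimension at most $2K+M$. Put $l=\log(1/\mathcal S)$. Up to errors $O(\mathcal S^{10})$, we may restrict $\zeta$ to the ball of radius $l$ in this space. Inside the ball, the pairing makes $s_I$ equally negligible outside the slabs
$$\mathcal B_i=\{|\hat w_i\cdot\zeta|\le C\mathcal Sl\},\qquad i\in I.$$
On these slabs $|e'\cdot\zeta|\le C\varphi l$. So the error in (26) is $O(\mathcal S\varphi l^3)$.

For the cross terms, use $|\delta s_I|\le|e'\cdot\zeta|\sum_{i\in I}|w_i|g'(x_i)$. The weight $|w_i|g'(x_i)$ has bounded mean and depends only on $\hat w_i\cdot\zeta$. Its mass outside $\mathcal B_i$ is $O(\mathcal S^{10})$. Given $\hat w_i\cdot\zeta$, a slab of another cluster $I'$ has probability at most $C\mathcal Sl/(D\varphi)$. Hence
$$|\langle s_{I'}\,\delta s_I\rangle|\le C\mathcal Sl^2/D,\qquad|\langle s_Is_{I'}\rangle|\le C\mathcal S^2l^2/\varphi .$$
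Summing over clusters gives $\delta\mathcal E=-\mathcal E+O(\mathcal S^{1+2\kappa_0}l^3)$. For small $s_0$, the Cauchy–Schwarz inequality gives the last assertion. ∎

*Step 2: duration.* Take $\epsilon_0=s_0/8$. The function $\mathcal E$ decreases along the flow. By Proposition 5 and continuity, $\mathcal S\le4\epsilon_0<s_0$ after $\alpha_0$, as long as the state is admissible.

Let $\ell$ now denote $|J(\alpha_0)-J^\circ|$ plus the length of the path of $J$ since $\alpha_0$. Then
$$\ell\ge|J-J^\circ|,\qquad\ell(\alpha_0)\le C/\sqrt\Lambda,\qquad\dot\ell=|\nabla_J\mathcal E|,\qquad\dot{\mathcal E}=-\dot\ell^{\,2}.$$
Proposition 5 gives
$$\frac{\dot{\mathcal E}}{\mathcal E(1-\mathcal E^{\kappa_0})}\le-\frac{\dot\ell}{\ell},\qquad\ell\dot\ell\ge\frac{\mathcal E}2 .$$
The first inequality yields $\mathcal E\ell\le C/\sqrt\Lambda$. The second yields $\ell^2\ge\mathcal J:=\int_{\alpha_0}^\alpha\mathcal E$. Hence $\dot{\mathcal J}\le C/\sqrt{\Lambda\mathcal J}$, and
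$$\mathcal J\le C\big(\alpha/\sqrt\Lambda\big)^{2/3}.$$

By (5), $|\Pi_L\dot w_i|\le CLr\le CL\mathcal E$. So $\Pi_Lw_i$ moves by at most $CL\mathcal J$, and the state remains admissible until $\alpha=c\sqrt\Lambda$. At that time $\mathcal E>0$, and by monotonicity $\mathcal E>0$ at all earlier times. Monotonicity also gives $\mathcal S\le2\mathcal E\le2\mathcal J/(\alpha-\alpha_0)$, which is at most $C(\Lambda\alpha)^{-1/3}$ for $\alpha\ge1$. ∎
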